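# The Price of Width in Train-Validation Meta-Learning: Tight Bounds for Finitely Many Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learners commonly fit a head on one part of each task's data and score the representation on the rest. Saunshi, Gupta and Hu (2021) argued that, with infinitely many tasks, this split makes a wide linear representation low-rank, so that no explicit constraint is needed. We determine how much of this survives with $T$ tasks, on their instance of regression tasks in a $k$-dimensional subspace of $\mathbb R^d$. Fix $k$ and the split sizes, and let $T=d^\theta$ with $\theta>1$. With high probability, every empirical minimizer of width $D$ has excess risk

$$\min\Big\{\frac{Dd}{T},\ \frac1D+d^{-1/10}T^{-3/10}\Big\},$$

up to logarithmic factors and an additive $\tilde O(d/T)$. The risk thus rises to $\sqrt{d/T}$ and then descends as the width grows, while an explicit constraint achieves $\tilde O(d/T)$. Wide minimizers have polynomially large rank. At the worst width, a new task can require $\tilde\Omega(\epsilon^{-3/2})$ samples instead of $O(k/\epsilon)$.

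## 1 Introduction

A meta-learner uses many training tasks to prepare for a new task with few labels. One successful recipe learns a shared representation and fits only a linear head to each task (Bertinetto et al., 2019; Raghu et al., 2020). The head is fitted on a train split, and the representation is chosen to minimize the loss on a validation split. We call this loss the tr-val objective.

Saunshi, Gupta and Hu (2021), henceforth SGH, proposed that the split acts as a low-rank regularizer. When tasks share a $k$-dimensional subspace, a representation of any width $D\ge k$ should collapse onto that subspace, and a new task should need only $O(k/\epsilon)$ samples. Their analysis takes $T=\infty$. It does not say whether the split can replace an explicit constraint in the objective that is actually minimized. We show that it cannot, and we compute the loss.

- **Big picture:** Superfluous features can take over the role of the head's ridge penalty at little cost in population risk. The learner therefore has a budget of such features, which it spends on noise in the validation labels. A moderately wide learner concentrates this budget and is hurt most. A very wide learner spreads it out, but only over the edge of a random matrix spectrum.

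- **Theory:** We prove matching upper and lower bounds for all empirical minimizers, simultaneously for every width and every positive ridge parameter. For example, when $T=d^2$, the excess risk is at most about $d^{-1}$ at width $k$, about $d^{-1/2}$ at width $\sqrt d$, and about $d^{-7/10}$ at width $d$. We also prove lower bounds on rank and on new-task sample complexity.

Section 2 reviews earlier work, Sections 3 and 4 define the problem, and Section 5 states and explains the results. Full proofs are in the Appendix.

## 2 Related Work

**Data splitting:** Bai et al. (2021) compare split and unsplit objectives for learning a centroid. For representations, SGH study the population objective. Yüksel et al. (2024) show that overparameterized first-order ANIL discards irrelevant directions with infinitely many tasks, and leave finitely many tasks open for that algorithm.

**Linear representation learning:** Guarantees for finitely many tasks typically use a rank constraint (Du et al., 2021; Tripuraneni et al., 2021) or a norm constraint or penalty (Denevi et al., 2018; Boursier et al., 2022). Wu and Xu (2020), Sun et al. (2021), Jin et al. (2024) and Li et al. (2024) study the representation that is optimal for a given task covariance. Sun et al. and Jin et al. also estimate that covariance by separate procedures.

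**Overparameterization:** It is known that many weak features imitate a ridge penalty (Bartlett et al., 2020; Kobak et al., 2020), and that positive semidefiniteness can imitate a trace-norm constraint (Slawski et al., 2015). Both ideas enter our argument. The closest mechanism appears in quadratic networks with weight decay, which reduce to trace-penalized matrix sensing (Erba et al., 2025; Defilippis et al., 2025). For that model, Girardin et al. (2026) obtain width-dependent error exponents, including regimes where width is harmful. Our way of locating a minimizer, by comparing the best values attainable at different distances from the truth, follows Chatterjee (2014).

## 3 Meta-Learning Preliminaries

**Notation:** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Throughout, $k,n_1,n_2\ge1$, $\sigma>0$ and $\theta>1$ are fixed, $T=\lceil d^\theta\rceil$, and $d\to\infty$. Positive constants $c,C$ depend only on the fixed parameters and may change between occurrences. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $C\log^C d$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

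**Base-learner:** Given a representation $A\in\mathbb R^{d\times D}$ and $n$ examples $(X,y)$, the head is

$$w_\lambda(A;X,y)=\arg\min_w\ \tfrac1n\|XAw-y\|^2+\lambda\|w\|^2 .$$

For $\lambda=0$ we take the solution of minimum norm.

**Meta-learner:** Task $t$ has a train split $(X_t,y_t)$ of size $n_1$ and a validation split $(X'_t,y'_t)$ of size $n_2$. The tr-val objective is

$$\widehat{\mathcal L}(A)=\frac1{Tn_2}\sum_{t=1}^T\|X'_tAw_\lambda(A;X_t,y_t)-y'_t\|^2 .$$

Its infimum need not be attained. We call $A$ an *empirical minimizer of width $D$* if $\widehat{\mathcal L}(A)$ is within $d/T$ of the infimum over $\mathbb R^{d\times D}$.

## 4 Meta-Learning of Linear Representations

### 4.1 The Subspace Instance

Let $P$ be an unknown orthogonal projector of rank $k$. Put $P^\perp=I-P$ and $\Sigma=P/k$. Each task draws $v\sim\mathcal N(0,\Sigma)$ and then independent examples

$$x\sim\mathcal N(0,I_d),\qquad y\sim\mathcal N(v^\top x,\sigma^2).$$

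This is the instance of SGH, scaled so that $\mathbb E\|v\|^2=1$.

On a new task with $\bar n$ examples and ridge parameter $\bar\lambda$, the risk is

$$\mathcal L^{\rm test}_{\bar\lambda}(A;\bar n)=\sigma^2+\mathbb E\|Aw_{\bar\lambda}(A;X,y)-v\|^2 .$$

Let $\mathcal L^*$ be the Bayes risk with $n_1$ examples when $P$ is known. The *excess risk* is

$$\mathcal E(A)=\mathcal L^{\rm test}_\lambda(A;n_1)-\mathcal L^*.$$

### 4.2 The Baseline with Infinitely Many Tasks

For $\lambda>0$, the choice $AA^\top=(n_1\lambda/\sigma^2)\Sigma$ makes the base-learner compute the posterior mean. Lemma 5.2 below shows that these are the only population minimizers. So for $\lambda>0$ and $T=\infty$, the conclusion of SGH holds at every width: minimizers have rank $k$ and span the task subspace.

SGH state their Theorem 5.4 for $\lambda=0$, where it needs a correction that we explain in Section 5.3. Our lower bounds hold even in the favorable case $\lambda>0$.

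## 5 Theoretical Results

### 5.1 Excess Risk and Rank

**Theorem 5.1.** *W.h.p., for every $k\le D\le d$ and every $\lambda>0$, every empirical minimizer $A$ of width $D$ satisfies*

$$\mathcal E(A)+\frac dT=\tilde\Theta(\mathcal R(D)),\qquad \mathcal R(D)=\frac dT+\min\Big\{\frac{Dd}T,\ \frac1D+d^{-1/10}T^{-3/10}\Big\},$$

*and*

$$\operatorname{rank}(A)=\tilde\Omega\big(\min\{D,\ T/d,\ d^{1/10}T^{3/10}\}\big).$$

*The same holds for $\lambda=0$ whenever $D>\sqrt{T/d}$.*

**Implications.** For $11/7<\theta<3$, all of the following regimes occur. The second row applies once $D$ exceeds a fixed power of $\log d$.

| Width | Excess risk |
|---|---|
| $D=k$ | $\tilde O(d/T)$ |
| $D\le\sqrt{T/d}$ | $\tilde\Theta(Dd/T)$ |
| $\sqrt{T/d}\le D\le d^{1/10}T^{3/10}$ | $\tilde\Theta(1/D)$ |
| $D\ge d^{1/10}T^{3/10}$ | $\tilde\Theta(d^{-1/10}T^{-3/10})$ |

For every $1<\theta\le3$, the best guarantee that is valid at all widths is $\tilde\Theta(\sqrt{d/T})$. At the width $D=d$ used by SGH, the rate is $\tilde O(d/T)$ exactly when $\theta\le11/7$. For $\theta\ge3$ it is $\tilde\Theta(d^2/T)$, the cost of fitting all $d^2$ parameters. At this width the rank is polynomial in $d$ for every $\theta>1$.

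**Proof sketch.** The predictor depends on $(A,\lambda)$ only through

$$M=\frac{AA^\top}{\|A\|_F^2+n_1\lambda}\ \in\ \mathcal M=\{M\succeq0:\operatorname{tr}M\le1\},$$

where $M=0$ if $A=0$. Indeed $Aw_\lambda=Hy$, with

$$H=MX^\top K^\dagger,\qquad K=XMX^\top+(1-\operatorname{tr}M)I .$$

The Bayes point is $M_*=\Sigma/(1+\sigma^2)$. It leaves slack $a=\sigma^2/(1+\sigma^2)$ in the trace constraint. In these coordinates the risk is essentially Euclidean.

**Lemma 5.2.** *Let $M\in\mathcal M$ and $\eta=\|M-M_*\|_F$. Let $e=X'(H-H_*)y$, where $H_*$ corresponds to $M_*$. Then $\Pr(\|e\|\ge c\eta)\ge c$ and $\mathcal E\ge c\eta^2$. If $\eta\le c$, then also $\mathcal E\le C\eta^2$.*

The superfluous block $B=P^\perp MP^\perp$ therefore roughly solves

$$\min\ \|B\|_F^2-\langle G_\perp,B\rangle\quad\text{subject to}\quad B\succeq0,\quad \operatorname{tr}B\le a,\quad\operatorname{rank}B\le D,$$

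where $G_\perp$ is close to a Gaussian Wigner matrix with norm of order $\rho=\sqrt{d/T}$. There are three cases.

1. If $D\rho\ll1$, the solution has $D$ eigenvalues of order $\rho$. This costs $D\rho^2$.
2. If $D\rho\gg1$, the trace constraint binds. Spreading trace $a$ over $D$ directions costs about $1/D$.
3. Spreading over $m$ directions gives up about $\rho(m/d)^{2/3}$ in the linear term, by the shape of the semicircle at its edge. Spreading stops when this equals $1/m$, which gives $m=d^{1/10}T^{3/10}$.

The true loss is a nonconvex rational function of $M$, and it can be unbounded near $\operatorname{tr}M=1$. Most of the proof consists of controlling its deviation from this model.

### 5.2 New-Task Sample Complexity

SGH allow the test task to have more examples and a retuned ridge parameter. This freedom does not remove the gap.

**Theorem 5.3.** *Let $\theta<3$, $\lambda>0$ and $D=\lceil\sqrt{T/d}\,\rceil$. W.h.p., every empirical minimizer of width $D$ satisfies, for all $\bar n\ge1$,*

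$$\inf_{\bar\lambda\ge0}\mathcal L^{\rm test}_{\bar\lambda}(A;\bar n)-\sigma^2=\tilde\Omega\Big(\min\Big\{\frac1D,\ \frac1{\sqrt{\bar nD}},\ \frac D{\bar n}\Big\}\Big).$$

*Let $\epsilon=(d/T)\log^Cd$, with $C$ a sufficiently large constant. To reach risk $\sigma^2+\epsilon$, these minimizers need $\bar n=\tilde\Omega(\epsilon^{-3/2})$, while $\bar n=O(k/\epsilon)$ suffices for empirical minimizers of width $k$.*

Removing the slack $a$ restores the fast rate for the excess risk.

**Proposition 5.4.** *Let $\lambda>0$, and restrict the minimization to $\|A\|_F^2\le n_1\lambda/\sigma^2$. W.h.p., every empirical minimizer of every width $k\le D\le d$ has $\mathcal E(A)=\tilde O(d/T)$.*

### 5.3 Comparison to Prior Work

**Double descent:** The peak in Sun et al. (2021) occurs where the head begins to interpolate its few examples. Ours occurs at a width set by the number of tasks. It is not an interpolation threshold of the outer problem either, since the representation then has only about $\sqrt{dT}\ll T$ parameters. In the quadratic-network results, the trace penalty is explicit and the loss is quadratic in the matrix. Here the trace budget comes from the base-learner itself. We know of no earlier matching bounds in the width for empirical tr-val minimizers.

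**The ridgeless population objective:** For $\lambda=0$, every nonzero $M$ has trace one. If $M$ has rank $k$, then $\|M-M_*\|_F\ge a/\sqrt{2k}$, so $\mathcal E\ge c$ by Lemma 5.2. The full-rank matrix $M_*+aP^\perp/(d-k)$ has $\mathcal E=O(1/d)$. Thus the rank conclusion of SGH's Theorem 5.4 fails for large $d$, in line with the benefit of overparameterization found by Sun et al. The faulty step is in the overparameterized case of SGH's Theorem C.1, where a permutation is commuted with a diagonal matrix of unequal singular values. We do not use that case.

## 6 Discussion and Future Work

With finitely many tasks, the tr-val objective imposes a trace constraint whose radius is too large by the noise fraction $a$. This slack accounts for the high rank, the peak in the risk and the second descent.

We have not determined the logarithmic factors or the dependence on $k,n_1,n_2$. Our lower bound on the risk is informative only above $\tilde O(d/T)$. The results concern minimizers of the objective, so they leave open whether early stopping recovers the fast rate at every width.

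## References

- Bai, Chen, Zhou, Zhao, Lee, Kakade, Wang, Xiong (2021). How important is the train-validation split in meta-learning? ICML.
- Bartlett, Long, Lugosi, Tsigler (2020). Benign overfitting in linear regression. PNAS.
- Bertinetto, Henriques, Torr, Vedaldi (2019). Meta-learning with differentiable closed-form solvers. ICLR.
- Boursier, Konobeev, Flammarion (2022). Trace norm regularization for multi-task learning with scarce data. COLT.
- Candès, Plan (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inf. Theory.
- Chatterjee (2014). A new perspective on least squares under convex constraint. Ann. Statist.
- Defilippis et al. (2025). Scaling laws and spectra of shallow neural networks in the feature learning regime. arXiv:2509.24882.
- Denevi, Ciliberto, Stamos, Pontil (2018). Incremental learning-to-learn with statistical guarantees. UAI.
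- Du, Hu, Kakade, Lee, Lei (2021). Few-shot learning via learning the representation, provably. ICLR.
- Erba, Troiani, Zdeborová, Krzakala (2025). The nuclear route: sharp asymptotics of ERM in overparameterized quadratic networks. arXiv:2505.17958.
- Erdős, Yau, Yin (2012). Rigidity of eigenvalues of generalized Wigner matrices. Adv. Math.
- Girardin, Troiani, Xu, Erba, Krzakala, Zdeborová (2026). How width and data shape generalization scaling laws in quadratic neural networks. arXiv:2606.28242.
- Goldberg, Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Mach. Learn.
- Jin, Balasubramanian, Paul (2024). Meta-learning with generalized ridge regression. arXiv:2403.19720.
- Kobak, Lomond, Sanchez (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. JMLR.
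- Li, Sen, Adlam (2024). Understanding optimal feature transfer via a fine-grained bias-variance analysis. arXiv:2404.12481.
- Maurer (2016). A vector-contraction inequality for Rademacher complexities. ALT.
- Raghu, Raghu, Bengio, Vinyals (2020). Rapid learning or feature reuse? ICLR.
- Saunshi, Gupta, Hu (2021). A representation learning perspective on the importance of train-validation splitting in meta-learning. ICML; arXiv:2106.15615.
- Slawski, Li, Hein (2015). Regularization-free estimation in trace regression with symmetric positive semidefinite matrices. NeurIPS.
- Sun, Narang, Gulluk, Oymak, Fazel (2021). Towards sample-efficient overparameterized meta-learning. NeurIPS.
- Tripuraneni, Jin, Jordan (2021). Provable meta-learning of linear representations. ICML.
- Wu, Xu (2020). On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. NeurIPS.
- Yüksel, Boursier, Flammarion (2024). First-order ANIL provably learns representations despite overparametrization. ICLR.

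## A Appendix Overview

Appendix B derives the main results from Lemma 5.2 and five further lemmas. Appendix C proves the lemmas.

Write $n=n_1$, $N=n_1+n_2$ and $L=\log d$. From now on we multiply $\widehat{\mathcal L}$ by $n_2$ and regard it as a function of $M$. For $\lambda>0$, the feasible $M$ are those of rank at most $D$ and trace less than one. For $\lambda=0$, they are those of rank at most $D$ and trace one, together with $M=0$.

Let $Z\in\mathbb R^{N\times d}$ stack $X$ above $X'$. For symmetric $\Delta$, define

$$Q(\Delta)=Z\Delta Z^\top-(\operatorname{tr}\Delta)I_N .$$

Let $Q_{11}$ be its train–train block and $Q_{21}$ its validation–train block. Then $K=I+Q_{11}(M)$ and $X'MX^\top=Q_{21}(M)$. A subscript $t$ refers to task $t$.

We use the following standard facts.

**(F1)** By the Hanson–Wright inequality, $\|Q(\Delta)\|_F$ has subexponential norm $O(\|\Delta\|_F)$.

**(F2)** Let $g_i$ be independent standard Gaussian vectors of dimension at most $d$, and let $\omega$ be a fixed real vector. By Bernstein's inequality and a net, for $x\ge1$, with probability at least $1-2e^{-xd}$,

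$$\Big\|\sum_i\omega_i(g_ig_i^\top-I)\Big\|\le Cx\big(\sqrt d\,\|\omega\|_2+d\|\omega\|_\infty\big).$$

**(F3)** Let $p\ge n$ be an integer, and let $S\succeq0$ be nonzero with $\|S\|\le\operatorname{tr}S/p$. For $0<s<(p-n+1)/2$,

$$\mathbb E\,\lambda_{\min}(XSX^\top)^{-s}\le C_{p,s}(\operatorname{tr}S)^{-s}.$$

For a rank-$p$ projector this is the usual Wishart moment bound. In general $pS/\operatorname{tr}S$ is a convex combination of such projectors, and $\lambda_{\min}^{-s}$ is convex.

**(F4)** (Erdős et al., 2012.) Let $\Gamma$ be a $p\times p$ standard Gaussian matrix, and let $x_1\ge x_2\ge\cdots$ be the eigenvalues of $(\Gamma+\Gamma^\top)/\sqrt{2(p+1)}$. Define $\bar x_j$ by giving $[\bar x_j,2]$ semicircle mass $j/p$, so that $2-\bar x_j\asymp(j/p)^{2/3}$. For each fixed $\zeta>0$, w.h.p. $|x_j-\bar x_j|\le p^{\zeta-2/3}j^{-1/3}$ for all $j\le p/2$.

**(F5)** (Maurer, 2016.) If each $\phi_t$ is $\Lambda$-Lipschitz on a Euclidean space, then

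$$\mathbb E\sup_z\sum_t\varepsilon_t\phi_t(z_t)\le\sqrt2\,\Lambda\,\mathbb E\sup_z\sum_t\langle\Xi_t,z_t\rangle.$$

Here $z$ ranges over any set of sequences, and the $\varepsilon_t$ and the orthonormal coordinates of the $\Xi_t$ are independent random signs.

**(F6)** (Goldberg and Jerrum, 1995.) A family of sets defined by a Boolean formula in $O(1)$ polynomial inequalities, of degree $O(1)$ in $p$ real parameters, has VC dimension $O(p)$. Hence the expected maximal deviation of its empirical frequencies from its probabilities is $O(\sqrt{p/T})$.

## B Proofs of the Main Results

### B.1 Expansion and supporting lemmas

Put

$$\rho=\sqrt{d/T},\qquad\delta=d^{-1/10}T^{-3/10},\qquad\kappa=\rho^2+\delta .$$

Let $m=\lceil d(\kappa/\rho)^{3/2}\rceil$ if $\theta<3$, and $m=\lfloor d/4\rfloor$ otherwise. For $\theta<3$, the identities $\delta/\rho=(T/d^3)^{1/5}$ and $d(\delta/\rho)^{3/2}=1/\delta$ give

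$$\kappa\le\rho d^{-c},\qquad \rho(m/d)^{2/3}\asymp\kappa,\qquad 1/\delta\le m\le d^{1-c}.\tag{1}$$

Since $d\rho^{3/2}=(d^2/T)(T/d)^{1/4}$, we also have, for every $\theta>1$,

$$m\ge d^c\max\{1,d^2/T\}.\tag{2}$$

Write $\Delta=M-M_*$, $\eta=\|\Delta\|_F$ and $q=\|Q(\Delta)\|_F$. Note that $\|\Delta\|_*\le2$.

Let $\xi=y'-X'H_*y$ be the Bayes residual, which is a centered Gaussian given $(Z,y)$. The loss of one task is $\ell(M)=\|\xi-e\|^2$. Since $K_*\succeq aI$, the function

$$F(Q)=\big\|y'-(X'M_*X^\top+Q_{21})(K_*+Q_{11})^{-1}y\big\|^2$$

is smooth on the symmetric matrices with $\|Q\|_F\le a/2$, and $\ell(M)=F(Q(\Delta))$ when $q\le a/2$. On this ball, $F$ and its first two derivatives are bounded by

$$W=C(1+\|ZP\|_F+\|y\|+\|y'\|)^C.$$

The quantity in parentheses is subexponential. Hence $\max_tW_t=\tilde O(1)$, both w.h.p. and in root mean square.

Let $\Omega=-\nabla F(0)$ and $\alpha=K_*^{-1}y$. Differentiation gives

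$$\langle\Omega,Q\rangle=2\xi^\top(Q_{21}-X'H_*Q_{11})\alpha.\tag{3}$$

So, given $(Z,y)$, the matrices $\Omega$ and $-\Omega$ have the same law. The law of $\Omega$ does not depend on $d$, and $\Omega\ne0$ almost surely.

Let $\mathcal F$ be generated by all the $Z_tP$ and all the labels. The $\Omega_t$ are $\mathcal F$-measurable, and the $Z_tP^\perp$ are independent of $\mathcal F$. Define

$$G=\frac1T\sum_t\big(Z_t^\top\Omega_tZ_t-(\operatorname{tr}\Omega_t)I_d\big),\qquad \mathrm{Rem}=\ell(M)-\ell(M_*)+\langle\Omega,Q(\Delta)\rangle .$$

Then

$$\widehat{\mathcal L}(M)-\widehat{\mathcal L}(M_*)=-\langle G,\Delta\rangle+\frac1T\sum_t\mathrm{Rem}_t.\tag{4}$$

Using Taylor's theorem when $q\le a/2$, and $\ell(M)\ge0$ otherwise, we get

$$|\mathrm{Rem}|\le Wq^2\ \text{ if }q\le a/2,\qquad \mathrm{Rem}\ge-CW\min\{q,q^2\}\ \text{ always}.\tag{5}$$

Let $G_\perp$ be the compression of $G$ to the range of $P^\perp$, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. Each of the next five lemmas holds w.h.p., on an event that does not depend on $D$ or $\lambda$.

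**Lemma B.1 (few tasks are strongly perturbed).** *There is a constant $C_0$ such that, for every symmetric $\Delta$ with $\|\Delta\|_*\le2$:*

*(a) for $d\le j\le T$, the mean of the $j$ largest $q_t$ is at most $C_0L(\|\Delta\|_F+\sqrt{d/j})$;*

*(b) for $s\ge2C_0L\|\Delta\|_F$, we have $\frac1T\sum_{t:q_t>s}\min\{q_t,q_t^2\}=\tilde O(\rho^2)$.*

**Lemma B.2 (spectral edge).** *We have $\|G\|=\tilde O(\rho)$, and $\gamma_j\asymp\rho$ for $j\le d/4$. If $\theta<3$, then*

$$\gamma_1-\gamma_m=\tilde O(\kappa),\qquad\gamma_1-\gamma_j\ge c\kappa(j/m)^{2/3}-\tilde O(\kappa)\quad(m\le j\le d/4).$$

**Lemma B.3 (an overfitting direction).** *Let $k<D\le d$ and $b_0=\min\{a,D\rho\}$. There is $B_0\succeq0$, of trace one and rank at most $D-k$, such that for all $0\le b\le b_0$,*

$$\widehat{\mathcal L}(M_*+bB_0)-\widehat{\mathcal L}(M_*)\le-b\gamma_m+\tilde O(b^2/D+b^2/m+\rho^2).$$

**Lemma B.4 (localization).** *Every $M\in\mathcal M$ satisfies $\widehat{\mathcal L}(M)-\widehat{\mathcal L}(M_*)\ge c\eta^2-d^{-c}$.*

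**Lemma B.5 (local curvature).** *Fix $c_1>0$. Every $M\in\mathcal M$ with $\eta\le d^{-c_1}$ satisfies $\frac1T\sum_t\mathrm{Rem}_t\ge c\eta^2-\tilde O(\rho^2)$.*

### B.2 Proof of Theorem 5.1

Call $D$ *narrow* if $D\rho\le1$, and *wide* otherwise. For narrow $D$ we have $\mathcal R(D)\asymp D\rho^2$. A wide $D\le d$ forces $\theta<3$, and then $b_0=a$ and $\mathcal R(D)\asymp1/D+\kappa$.

Let $M$ come from an empirical minimizer. We compare it with $M_*+bB_0$.

- For $\lambda>0$, every $b\in[0,b_0]$ may be used, with $b=a$ obtained as a limit. If $D=k$, we use only $b=0$.
- For $\lambda=0$ and wide $D$, we use only $b=a$.

In both cases $\widehat{\mathcal L}(M)-\widehat{\mathcal L}(M_*)\le\tilde O(\rho)$. Lemma B.4 gives $\eta\le d^{-c}$, and Lemma 5.2 then gives $\mathcal E\asymp\eta^2$.

Let $B=P^\perp MP^\perp$. It satisfies

$$\|B\|_F\le\eta,\qquad \operatorname{tr}B\le\sqrt{\operatorname{rank}M}\,\eta,\qquad|\operatorname{tr}M-(1-a)-\operatorname{tr}B|\le\sqrt k\,\eta.\tag{6}$$

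In particular $\operatorname{tr}B\le a+\sqrt k\eta$.

The matrix $\Delta-B$ has rank at most $2k$ and Frobenius norm at most $\eta$, so $|\langle G,\Delta-B\rangle|=\tilde O(\rho\eta)$. Combine (4) with Lemmas B.3 and B.5, and absorb this term by the AM–GM inequality. For every usable $b$, we obtain

$$c\eta^2-\langle G_\perp,B\rangle\le-b\gamma_m+\tilde O(b^2/D+b^2/m+\rho^2).\tag{7}$$

**Upper bound.** For narrow $D$, take $b=0$. Then $c\eta^2\le\gamma_1\sqrt D\eta+\tilde O(\rho^2)$, so $\eta^2=\tilde O(D\rho^2)$.

For wide $D$, take $b=a$. By (1) and Lemma B.2,

$$c\eta^2\le a(\gamma_1-\gamma_m)+\gamma_1\sqrt k\eta+\tilde O(1/D+\kappa),$$

so $\eta^2=\tilde O(1/D+\kappa)$.

**Lower bound from the trace.** If $D$ is at most a fixed power of $L$, both lower bounds are trivial, because $\mathcal R(D)=\tilde O(\rho^2)$ and $M\neq0$. For larger $D$, we claim that

$$\operatorname{tr}B=\tilde\Omega(b_0).\tag{8}$$

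For $\lambda=0$, this follows from (6) and $\operatorname{tr}M=1$.

For $\lambda>0$, take $b=b_0/L^p$, so that $b/D\le\rho/L^p$. We have $b/m\le\rho d^{-c}$ if $\theta<3$, and $b/m\le5b/D$ otherwise. For a large constant $p$, the first two error terms in (7) therefore total at most $b\gamma_m/2$. Once $D$ exceeds a large enough power of $L$, the third is at most $b\gamma_m/4$. Thus

$$\gamma_1\operatorname{tr}B\ge\langle G_\perp,B\rangle\ge b\gamma_m/4,$$

which proves (8).

Now (6), (8) and the upper bound yield

$$\eta^2\ge\frac{(\operatorname{tr}B)^2}D=\tilde\Omega\big(\min\{D\rho^2,1/D\}\big),\qquad \operatorname{rank}M\ge\frac{(\operatorname{tr}B)^2}{\eta^2}=\tilde\Omega\big(\min\{D,1/\kappa\}\big).$$

This proves the rank bound. It also proves the risk bound, unless $D$ is wide and $\delta\ge\max\{1/D,\rho^2\}$.

**Lower bound from the edge.** In the remaining case, $\kappa\asymp\delta$, $m\asymp1/\delta$ and $\eta^2=\tilde O(\delta)$. Taking $b=a$ in (7) gives

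$$\langle G_\perp,B\rangle\ge a\gamma_1-\tilde O(\delta).$$

Let $j=\lceil mL^p\rceil$, which is at most $d/4$ for large $d$. The trace of $B$ on the top $j$ eigenvectors of $G_\perp$ is at most $\sqrt j\eta$. Hence

$$\langle G_\perp,B\rangle\le\gamma_j(a+\sqrt k\eta)+(\gamma_1-\gamma_j)\sqrt j\eta .$$

Since $\rho\eta=\tilde O(\delta)$, the two displays imply

$$(\gamma_1-\gamma_j)(a-\sqrt j\eta)\le\tilde O(\delta).$$

Lemma B.2 gives $\gamma_1-\gamma_j\ge c\delta L^{2p/3}-\tilde O(\delta)$. The hidden factors do not depend on $p$. For a large constant $p$, it follows that $a-\sqrt j\eta\le a/2$. Therefore $\eta^2\ge a^2/(4j)=\tilde\Omega(\delta)$. ∎

### B.3 Proof of Theorem 5.3

At this width, the preceding proof gives $\operatorname{tr}B=\tilde\Omega(1)$ and $\|B\|_F^2=\tilde O(1/D)$. The eigenvalues of $B$ that are at least $\operatorname{tr}B/(2D)$ carry at least half its trace. By Cauchy–Schwarz, there are $\tilde\Omega(D)$ of them. By interlacing, $M$ has $\tilde\Omega(D)$ eigenvalues of size $\tilde\Omega(1/D)$.

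If $\bar n\le CD$, Jensen's inequality applied to the posterior covariance shows that even the Bayes estimator has error at least $\sigma^2k/(\sigma^2k+\bar n)=\Omega(1/D)$.

Suppose now that $\bar n>CD$. Write $M=U\operatorname{diag}(\mu_i)U^\top$ with $0<\mu_i\le1$. For the test design $X$, put $S=U^\top X^\top XU$. For some $\zeta\ge0$ determined by $\bar\lambda$, the estimator is

$$U(S+\Psi)^{-1}U^\top X^\top y,\qquad\Psi=\operatorname{diag}(\bar n\zeta/\mu_i).$$

**Bias.** Given $v$, the estimator has mean $U\Theta U^\top v$, where $\Theta=I-\mathbb E[(S+\Psi)^{-1}]\Psi$. Sign symmetry makes $\Theta$ diagonal. Its entries are nonnegative since $S\succeq0$, and Jensen's inequality gives $\Theta_{ii}\le\mu_i/(\mu_i+\zeta)\le1/(1+\zeta)$. So the expected squared bias is at least $\zeta^2/(1+\zeta)^2$.

**Variance.** With probability at least $1/2$ we have $\bar nI/2\preceq S\preceq2\bar nI$. The label noise therefore contributes

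$$\sigma^2\,\mathbb E\operatorname{tr}[(S+\Psi)^{-2}S]\ge\frac{\sigma^2}{4\bar n}\sum_i\Big(\frac{\mu_i}{2\mu_i+\zeta}\Big)^2=\tilde\Omega\Big(\frac D{\bar n}\min\{1,(D\zeta)^{-2}\}\Big).$$

The total error is at least $1/4$ for $\zeta\ge1$, and it is $\tilde\Omega(D/\bar n)$ for $\zeta\le1/D$. In between, AM–GM gives $\tilde\Omega((\bar nD)^{-1/2})$. This proves the first claim. Error $\epsilon=\tilde\Theta(D^{-2})$ then requires $\bar n=\tilde\Omega(D^3)=\tilde\Omega(\epsilon^{-3/2})$.

At width $k$ we have $\eta^2=\tilde O(\rho^2)$, so $A$ has rank $k$. Let $P_A^\perp$ project onto the orthogonal complement of its range. Since $P_A^\perp M_*=-P_A^\perp\Delta$, the missed signal $\beta=\operatorname{tr}(P_A^\perp\Sigma)$ is $O(\eta^2)$. For $\bar\lambda=0$ and $\bar n>k+1$, the classical Gaussian least-squares formula gives error

$$\beta+\frac{(\beta+\sigma^2)k}{\bar n-k-1}.$$

This is at most $\epsilon$ for some $\bar n=O(k/\epsilon)$. ∎

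### B.4 Proof of Proposition 5.4

The constraint says that $\operatorname{tr}M\le1-a$, so $M_*$ is feasible. Localization and (7) with $b=0$ follow as before. Now (6) gives $\operatorname{tr}B\le\sqrt k\eta$. Hence $c\eta^2\le C\rho\eta+\tilde O(\rho^2)$, and Lemma 5.2 finishes the proof. ∎

## C Proofs of the Lemmas

### C.1 Proof of Lemma 5.2

Since $H_*y$ is the posterior mean,

$$\mathcal E=\mathbb E\|(H-H_*)y\|^2=\mathbb E\|e\|^2/n_2.$$

We have $HK=MX^\top$, even when $K$ is singular. Hence

$$(H-H_*)K=Y(\Delta),\qquad Y(\Delta):=\Delta X^\top-H_*Q_{11}(\Delta).\tag{9}$$

By (F1) and $\|H_*\|\le1/(2\sigma)$, we have $(\mathbb E\|Y(\Delta)\|_F^p)^{1/p}\le C_p\|\Delta\|_F$ for every $p\ge1$.

**Lower bound.** Consider the seminorm $\pi(\Delta)=\mathbb E\|Y(\Delta)\|_F$ on symmetric matrices, and put $\Delta_0=P\Delta P$. Since $P^\perp H_*=0$,

$$\pi(\Delta)\ge\mathbb E\|P^\perp\Delta X^\top\|_F\ge c\|\Delta-\Delta_0\|_F .$$

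On matrices supported on the range of $P$, the seminorm does not depend on $d$. It is also a norm there. Indeed, if $\pi(\Delta_0)=0$, then $Y(\Delta_0)=0$ for all $X$. The linear term at $X=0$ gives $\Delta_0+(\operatorname{tr}\Delta_0)M_*/a=0$. Taking traces shows that $\operatorname{tr}\Delta_0=0$, and so $\Delta_0=0$.

Therefore $\pi(\Delta)\ge c\|\Delta_0\|_F-C\|\Delta-\Delta_0\|_F$. Together the two bounds give $\pi(\Delta)\ge c\eta$.

By Paley–Zygmund, $\|Y(\Delta)\|_F\ge c\eta$ with probability at least $c$. Since $\mathbb E\operatorname{tr}K=n$, Markov's inequality and (9) give the same statement for $\|H-H_*\|_F$. Given $X$, the vector $y$ is a centered Gaussian with covariance at least $\sigma^2I$, and $X'$ is independent of both. Two more applications of Paley–Zygmund give $\Pr(\|e\|\ge c\eta)\ge c$, and hence $\mathcal E\ge c\eta^2$.

**Upper bound.** Remove the top $k$ eigencomponents of $M$ and call the rest $M'$. Since $M_*$ has rank $k$,

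$$\|M'\|\le\eta,\qquad(1-\operatorname{tr}M)+\operatorname{tr}M'\ge a-\sqrt k\eta .$$

For small $\eta$, either $K\succeq aI/4$, or $\operatorname{tr}M'\ge a/4$ and (F3) applies to $M'$ with $p=n+16$. In both cases $\mathbb E\|K^{-1}\|^8\le C$. Hölder's inequality and (9) give $\mathcal E\le C\eta^2$. ∎

### C.2 Proof of Lemma B.1

Fix a set $S$ of $j$ tasks and a symmetric $\Delta$ with $\|\Delta\|_F=1$. By (F1), $\sum_{t\in S}q_t\le C(j+x)$ with probability at least $1-e^{-x}$.

The symmetric matrices of unit Frobenius norm and rank at most $r$ have a $1/4$-net of size $e^{Crd}$ (Candès and Plan, 2011). Take a union bound over $j,r,S$ and this net. The sum is a seminorm in $\Delta$, and a net error splits into two symmetric matrices of rank at most $r$ and norm at most $1/4$. So w.h.p.

$$\sum_{t\in S}q_t\le C(jL+rd)\|\Delta\|_F\qquad\text{whenever }\operatorname{rank}\Delta\le r .$$

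For general $\Delta$, sort the eigenvalues by absolute value and cut them into blocks of size $r$. The Frobenius norms of the blocks sum to at most $\|\Delta\|_F+\|\Delta\|_*/\sqrt r$. Taking $r=\lceil j/d\rceil$ proves (a).

By (a), the $d$ largest $q_t$ sum to $O(dL)$. For $j>d$, if the $j$th largest exceeds $s$, then (a) shows that it is at most $2C_0L\sqrt{d/j}$. The squares of these bounds sum to $O(dL^3)$, which proves (b). ∎

### C.3 Proof of Lemma B.2

The block $PGP$ is an average of independent centered $k\times k$ matrices of bounded variance. It is therefore $o(\rho)$ w.h.p. Given $\mathcal F$, each of the $k$ columns of the off-diagonal block is an isotropic Gaussian of variance $\tilde O(1/T)$. That block thus has norm $\tilde O(\rho)$. It remains to couple $G_\perp$ with a Gaussian Wigner matrix.

Diagonalize each $\Omega_t$, and sort all their eigenvalues as $\omega_1\ge\dots\ge\omega_{NT}$. Then

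$$G_\perp=\frac1T\sum_i\omega_i(g_ig_i^\top-I),$$

where, given $\mathcal F$, the $g_i$ are independent standard Gaussians in $\mathbb R^{d-k}$. W.h.p. $\|\omega\|_\infty=\tilde O(1)$ and $\|\omega\|_2^2\asymp T$.

**Symmetrizing the weights.** Put $i'=NT+1-i$ and $\tilde\omega_i=(\omega_i-\omega_{i'})/2$. Comparing the sorted lists of $\omega$ and $-\omega$ gives

$$2\|\omega-\tilde\omega\|_1=\int_{\mathbb R}\big|\#\{i:\omega_i\le x\}-\#\{i:-\omega_i\le x\}\big|\,dx .$$

The difference of counts is a sum of $T$ independent terms, one for each task. They are centered by the symmetry of $\Omega$, bounded by $N$, and zero unless $\|\Omega_t\|\ge|x|$. So the expected integral is at most

$$N\sqrt T\int\Pr(\|\Omega\|\ge|x|)^{1/2}\,dx=O(\sqrt T).$$

W.h.p., then, $\|\omega-\tilde\omega\|_2=\tilde O(T^{1/4})$. By (F2), replacing $\omega$ by $\tilde\omega$ changes $G_\perp$ by $\tilde O(d^{1/2}T^{-3/4}+d/T)$ in operator norm.

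**Pairing.** For $i\le NT/2$, put $u_i=(g_i+g_{i'})/\sqrt2$ and $h_i=(g_i-g_{i'})/\sqrt2$. These are independent standard Gaussians. Conditioning on the $h_i$, we can write

$$\sum_i\tilde\omega_i(g_ig_i^\top-I)=\sum_{i\le NT/2}\tilde\omega_i(u_ih_i^\top+h_iu_i^\top)=\Gamma S^{1/2}+S^{1/2}\Gamma^\top ,$$

where $S=\sum_{i\le NT/2}\tilde\omega_i^2h_ih_i^\top$ and $\Gamma$ is a square standard Gaussian matrix.

Let $s^2=\sum_{i\le NT/2}\tilde\omega_i^2\asymp T$. By (F2),

$$\|S^{1/2}-sI\|\le\|S-s^2I\|/s=\tilde O(\sqrt d).$$

Also $\|\Gamma\|=O(\sqrt d)$ w.h.p. Therefore

$$\Big\|G_\perp-\frac sT(\Gamma+\Gamma^\top)\Big\|=\tilde O\big(d/T+d^{1/2}T^{-3/4}\big).$$

This error is $o(\rho)$. It is also $\tilde O(\kappa)$, because $d^{1/2}T^{-3/4}=O(d/T)$ for $\theta\le2$, and $d^{1/2}T^{-3/4}\le\delta$ for $\theta\ge4/3$.

Finally, $s\sqrt d/T\asymp\rho$. Since $m\ge d^c$, (F4) gives $x_1-x_j\asymp(j/d)^{2/3}$ for $m\le j\le d/4$. It also gives $x_j\asymp1$ for all $j\le d/4$. Weyl's inequality and (1) complete the proof. ∎

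### C.4 Proof of Lemma B.3

Let $\Pi$ project onto the top $m$ eigenvectors of $G_\perp$.

**Step 1: no task is aligned with $\Pi$.** We show that w.h.p.

$$\max_t\|Q_t(\Pi/m)\|_F\le1/4.\tag{10}$$

The projector depends on task $t$, and we remove this dependence by a change of measure.

Let $\mathcal G$ be generated by $\mathcal F$ and all the train inputs. Let $E_t$ be the contribution of task $t$ to $G_\perp$. By (3), $E_t$ is a $\mathcal G$-measurable matrix plus $(u_th_t^\top+h_tu_t^\top)/T$, where now

$$u_t=P^\perp X_t'^\top\xi_t/\|\xi_t\|,\qquad h_t=\|\xi_t\|\,P^\perp X_t^\top\alpha_t .$$

Given $\mathcal G$, the $h_t$ are fixed and the $u_t$ are independent standard Gaussians on the range of $P^\perp$.

Let $\mathcal A_t$ be the event that $\sum_{i\ne t}h_ih_i^\top\succeq cTP^\perp$ and $\|E_t\|_F\le L^Cd/T$. These events hold simultaneously w.h.p. For the first condition, use $\sum_i\|\xi_i\|^2\|\alpha_i\|^2\asymp T$, apply (F2) given $\mathcal F$, and note that $\max_t\|h_t\|^2=\tilde O(d)$. For the second, use $\max_t\|Z_t\|_F^2=O(d)$.

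Condition on $\mathcal G$ and $X_t'$. This fixes $Z_t$, $E_t$ and $\mathcal A_t$. The matrix $G^{(t)}=G_\perp-E_t$ is then Gaussian. On $\mathcal A_t$, for every symmetric $V$ on the range of $P^\perp$,

$$\operatorname{Var}\langle G^{(t)},V\rangle=\frac4{T^2}\sum_{i\ne t}\|Vh_i\|^2\ge\frac cT\|V\|_F^2 .$$

The likelihood ratio of $G^{(t)}+E_t$ with respect to $G^{(t)}$ thus has second moment at most $\exp(CT\|E_t\|_F^2)\le\exp(\tilde O(d^2/T))$.

Let $\Pi^{(t)}$ be the top-$m$ projector of $G^{(t)}$. Conditional Cauchy–Schwarz, followed by Jensen's inequality, gives

$$\Pr\big(\mathcal A_t,\ \|Q_t(\Pi/m)\|_F>\tfrac14\big)\le e^{\tilde O(d^2/T)}\Pr\big(\|Q_t(\Pi^{(t)}/m)\|_F>\tfrac14\big)^{1/2}.$$

Unconditionally, $\Pi^{(t)}$ is independent of $Z_t$. So $Z_t\Pi^{(t)}Z_t^\top$ is Wishart with $m$ degrees of freedom, and the last probability is at most $Ce^{-cm}$. By (2), a union bound over $t$ proves (10).

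**Step 2: reducing the rank.** Fix data for which (10) holds. We use Maurey's sampling argument. Let $D'=D-k$, so that $D'\asymp D$. Draw independent vectors $z_1,\dots,z_{D'}$ in the range of $\Pi$, with independent coordinates $\pm m^{-1/2}$ in the eigenbasis of $G_\perp$. Put

$$B_0=\frac1{D'}\sum_iz_iz_i^\top .$$

Then $\operatorname{tr}B_0=1$ and $\langle G,B_0\rangle=\frac1m\sum_{j\le m}\gamma_j\ge\gamma_m$. Moreover $\mathbb E\|B_0\|_F^2\le1/D'+1/m$.

We have $\mathbb EQ_t(B_0)=Q_t(\Pi/m)$. By (10), the coordinates of $Z_tz_i$ are subgaussian with bounded norm. Markov's inequality, Bernstein's inequality and a union bound therefore give a realization with

$$\|B_0\|_F^2\le C(1/D+1/m),\qquad\max_t\|Q_t(B_0)\|_F\le\tfrac14+CL/\sqrt D .$$

For $b\le b_0$ we have $b/\sqrt D\le\sqrt\rho$. Hence every $\|Q_t(bB_0)\|_F$ is at most $a/4+o(1)\le a/2$. By (5) and Lemma B.1(b), the average remainder is $\tilde O(b^2\|B_0\|_F^2+\rho^2)$. Substituting into (4) proves the lemma. ∎

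### C.5 Proof of Lemma B.4

Let $\Lambda=L^2$, and let $\psi_M=\min\{\ell(M),\Lambda^2\}$ be the truncated loss.

**Population bound.** Let $\tilde e$ be the projection of $e$ onto the ball of radius $\Lambda/2$. If $\|\xi\|\le\Lambda/2$, then $\psi_M\ge\|\xi-\tilde e\|^2$. The residual $\xi$ is subexponential and is centered given $(Z,y)$, while $\tilde e$ is a function of $(Z,y)$. Lemma 5.2 thus gives

$$\mathbb E\psi_M\ge\mathbb E\|\xi\|^2+\mathbb E\|\tilde e\|^2-O(1/d)\ge\mathbb E\|\xi\|^2+c\eta^2-O(1/d).$$

Also $\widehat{\mathcal L}(M_*)\le\mathbb E\|\xi\|^2+T^{-1/4}$ w.h.p. Since $\ell(M)\ge\psi_M$, it suffices to show that the empirical mean of $\psi_M$ is within $d^{-c}$ of its expectation, uniformly in $M$.

**A low-rank class.** Put $u=(d/T)^{1/30}$ and $J=n+\lceil u^{-10}\rceil$. For $S\succeq0$ of rank at most $J$ and $\nu'\ge0$, let

$$K_S=XSX^\top+\nu'I,\qquad\Phi=X'SX^\top K_S^\dagger .$$

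Consider the level sets of the truncated loss of the predictor $\Phi y$, and the event

$$K_S\succeq uI,\qquad\|\Phi\|\le1/u,\qquad\|y\|\le1/u.\tag{11}$$

Each is a fixed semialgebraic condition on $ZSZ^\top$, $\nu'$, the labels and a threshold. Factoring $S$ through a $d\times J$ matrix, we may apply (F6) with $O(dJ)$ parameters. Note that $\sqrt{dJ/T}=O(u^{10})$. So w.h.p., uniformly over $(S,\nu')$, both the frequency of (11) and the mean truncated loss are within $u$ of their expectations.

**Approximating a general $M$.** Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $M$, and let $\nu=1-\operatorname{tr}M$. If $\nu+\sum_{i\ge n}\mu_i=0$, then $M$ already belongs to the class. Otherwise rescale the pair $(M,\nu)$, which does not change the predictor, so that

$$\nu+\sum_{i\ge n}\mu_i=1 .$$

Let $S$ consist of the top $J$ eigencomponents. Put $M'=M-S$ and $\nu'=\nu+\operatorname{tr}M'$. Then $\operatorname{tr}M'\le1$ and $\|M'\|_F^2\le\|M'\|\le u^{10}$.

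We claim that (11) fails with probability $O(u^{1/12})$. Cap the eigenvalues of $S$ at $\mu_n$ to obtain $\tilde S\preceq S$. Then $\|\tilde S\|\le\operatorname{tr}\tilde S/n$ and $\nu'+\operatorname{tr}\tilde S\ge1$. Either $\nu'\ge1/2$, or $\operatorname{tr}\tilde S\ge1/2$ and (F3) applies with $p=n$. In both cases $\mathbb E\|K_S^{-1}\|^{1/4}\le C$.

Next let $U$ hold the top $n$ eigenvectors of $S$, and let $S_2$ be $S$ with those components removed. Put $V=X'U(XU)^{-1}$ and $K_2=XS_2X^\top+\nu'I$. Then

$$\Phi=V+(X'S_2X^\top-VK_2)K_S^{-1}.$$

Since $\operatorname{tr}S_2+\nu'\le1$, the norms of $V$, $K_2$ and $X'S_2X^\top$ all have bounded moments of order $1/4$. Hölder's inequality gives $\mathbb E\|\Phi\|^{1/12}\le C$, and the claim follows from Markov's inequality.

The event $\|Q(M')\|_F>u^4$ has probability $O(u)$, by (F1). Its empirical frequency is also $O(u)$, uniformly in $M$, by Lemma B.1(a) with $j=\lceil uT\rceil$.

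Outside this event, and under (11), the rescaled kernel matrix satisfies $K=K_S+Q_{11}(M')\succeq uI/2$. The two predictions then differ by

$$\big\|\big(Q_{21}(M')-\Phi Q_{11}(M')\big)K^{-1}y\big\|\le4u .$$

The truncated loss is bounded by $\Lambda^2$ and is $2\Lambda$-Lipschitz in the prediction. So the approximation changes both its empirical mean and its expectation by $\tilde O(u^{1/12})$. This proves the required uniform convergence. ∎

### C.6 Proof of Lemma B.5

Consider the $O(L)$ scales $\bar\eta=2^i\rho$, with $i\ge0$ and $\bar\eta\le2\max\{\rho,d^{-c_1}\}$. At each scale put $s=2C_0L\bar\eta$, which is at most $a/4$ for large $d$. Let $\chi$ equal one on $[0,s]$, vanish on $[2s,\infty)$, and be linear in between. Define

$$\phi_t(Q)=\chi(\|Q\|_F)\big(F_t(Q)-F_t(0)+\langle\Omega_t,Q\rangle\big),$$

extended by zero. This function is $CW_ts$-Lipschitz.

Symmetrize, apply (F5) conditionally on the data, and use $\|\Delta\|_*\le2$. This gives

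$$\mathbb E\sup_{M\in\mathcal M}\Big[\mathbb E\phi(Q(\Delta))-\frac1T\sum_t\phi_t(Q_t(\Delta))\Big]\le\frac{Cs}T\,\mathbb E\Big[\max_tW_t\ \Big\|\sum_t\big(Z_t^\top\Xi_tZ_t-(\operatorname{tr}\Xi_t)I\big)\Big\|\Big].$$

The $\Xi_t$ are bounded symmetric matrices, independent of the data. Diagonalizing them and applying (F2) shows that the operator norm has root mean square $O(\sqrt{dT})$. By Cauchy–Schwarz, the right side is $\tilde O(\bar\eta\rho)$.

The supremum is nonnegative, as $M=M_*$ shows. Markov's inequality therefore bounds it by $\tilde O(\bar\eta\rho)$ w.h.p., at all scales simultaneously.

Given $M$, choose the smallest scale with $\bar\eta\ge\eta$, so that $\bar\eta\le2\eta+\rho$. We have

$$\phi(Q(\Delta))=\chi(q)\,\mathrm{Rem},\qquad \mathrm{Rem}=\|e\|^2-2\xi^\top e+\langle\Omega,Q(\Delta)\rangle.$$

The last two terms are centered given $(Z,y)$. By (F1), $\Pr(q>s)=O(1/L)$. Lemma 5.2 now gives

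$$\mathbb E\phi(Q(\Delta))=\mathbb E\big[\chi(q)\|e\|^2\big]\ge c\eta^2 .$$

Finally, (5) and Lemma B.1(b) give $\frac1T\sum_t(1-\chi(q_t))\mathrm{Rem}_t\ge-\tilde O(\rho^2)$. Altogether,

$$\frac1T\sum_t\mathrm{Rem}_t\ge c\eta^2-\tilde O(\eta\rho+\rho^2)\ge\frac c2\eta^2-\tilde O(\rho^2).\qquad∎$$
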